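# Slices for Attention: A Sharp Exponential Lower Bound for Slice Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When a parameterization is not an immersion, Bai, Rosenberg and Xu define natural gradients by restricting to a slice of its symmetry group. They ask whether this method extends to Transformers. We determine the cost of extending it. A slice *carries* a training run if, along the whole run, its Generalized Tangent Kernel has condition number less than $\kappa$ relative to the Neural Tangent Kernel. We consider orthonormal attention weights driven by gradient noise in $D$ directions, where $D$ is asymptotically the number of attention parameters. As the width grows, the least number of slices needed to carry a typical run of length $t$ is

$$\exp\Big((1+o(1))\,\frac{Dt}{4(\kappa-1)}\Big).$$

The lower bound has an explicit form at practical widths, and a random construction attains the exponent. We also show that the best slice designed for a known initialization lasts for time $\frac12\log\kappa+O(1)$.

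## 1 Introduction

The Generalized Tangent Kernel (GTK) of Bai et al. (2025) places standard and natural gradients in one framework, provided the parameterization $\phi$ is an immersion. Symmetries violate this assumption. Their remedy is to choose a *slice*, a submanifold meeting each symmetry orbit once, and to build the GTK on it. They present this as a general method in which one slice serves for all of training, and they name Transformers as a case for future work. In their example, the layerwise scalings of a ReLU MLP, the slice is orthogonal to the orbits. Its gradient therefore equals the standard gradient at each of its points.

An attention head has a larger symmetry group, a product of general linear groups. Wang & Wang (2026a; 2026b) characterize this group and show that the associated connection has nonzero curvature. François & Ravera (2026) propose optimization on the reduced parameter space. Global slices can fail to exist for topological reasons. This is the Gribov ambiguity (Singer, 1978), and Dym et al. (2024) prove such a failure for orthogonal groups acting on matrices.

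Non-existence alone says little about training. A slice can miss only a null set of orbits, a few partial slices can replace a global one, and a run visits very little of the parameter space. We therefore ask a quantitative question: *how many well-conditioned partial slices are needed so that one of them contains a typical run?* To our knowledge, no earlier work bounds this number.

We answer the question for noise-driven training. In the summary below, $n$ is the model width, $r$ is the head dimension, and the weights decorrelate in unit time.

- For $\kappa$ up to order $n/r$, any slice carries a run of length $t$ with probability at most $e^{-\lambda t}$, for an explicit $\lambda$ of order $D/(\kappa-1)$ (Corollary 4.3).
- The same rate applies to a slice tailored to the initialization, after a delay of about $\frac12\log\kappa$. This delay is optimal up to an additive constant (Theorem 4.5).
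- For all but an exponentially small fraction of initializations, some small update leaves the well-conditioned part of a given slice (Proposition 4.6). This statement involves no noise model.
- As $n\to\infty$, the exponent $Dt/(4(\kappa-1))$ is exact for every $t>0$ and $\kappa>1$ (Theorem 5.1).

The lower bounds come from a vector field, built from the slice, with small norm and large divergence. The passage from such a field to a spectral gap is classical (McKean, 1970). For $r=2$ the rotation group is abelian, and our argument is a form of Gromov's (1991) observation that a bounded primitive of a Kähler form forces a spectral gap. The new parts are the treatment of the nonabelian, noncompact group $GL_r$ without loss in the leading constant, and the matching construction. The construction borrows the idea of random centers from Călinescu et al. (2005) and Kindler et al. (2008).

In §2 we define slices and the noise model. In §3 we treat slices with no conditioning requirement. The lower bounds are in §4, the construction is in §5, and §6 discusses scope. The key estimate is proved in the main text and the remaining proofs are in the Appendices.

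## 2 The Theoretical Setup: Attention Blocks and Their Slices

A *block* is a pair $(Q,K)$ of $n\times r$ matrices of rank $r$ that enters the network only through $QK^T$. A bias-free attention head has two blocks, query–key and value–output. Let $\mathcal W$ be the space of $H$ blocks, with all other network parameters held fixed. The group $G=GL_r^H$ acts freely on $\mathcal W$, blockwise by

$$(Q,K)\cdot g=(Qg,\;Kg^{-T}),$$

and $\phi$ is constant on orbits. Throughout,

$$r\ge2,\qquad m=n-r>r,\qquad D=2Hrm .$$

We write $|\cdot|$ for the Euclidean (Frobenius) norm and $\|\cdot\|$ for the spectral norm.

### 2.1 Local Slices and Their Condition Numbers

**Definition 2.1.** A submanifold $S\subset\mathcal W$ is a *local slice* if the action map $S\times G\to\mathcal W$ is a diffeomorphism onto an open set $U$, called its *domain*. We write $\pi(w)=w\cdot g(w)$ for the point of $S$ on the orbit of $w\in U$.

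We allow $S$ to be disconnected and arbitrarily complicated. A slice in the sense of Bai et al. meets every orbit once and has $\phi|_S$ an immersion. Its action map is then a bijective immersion, so it is a local slice with $U=\mathcal W$.

Call a tangent vector *horizontal* if it is orthogonal to the orbit.

**Definition 2.2.** Let $\sigma_-\le\sigma_+$ be the extreme singular values of $d\pi_w$ on horizontal vectors, and put $\kappa_S(w)=\sigma_+^2/\sigma_-^2$. For a fixed $\kappa>1$, we say that $S$ *carries* a set $C$ if $C\subset U$ and $\kappa_S<\kappa$ on $C$.

To interpret $\kappa_S$, let $\Theta$ be the Neural Tangent Kernel at $w$. Let $\Theta^S$ be the GTK obtained from an orthonormal basis of $T_{\pi(w)}S$, as in Approach I of Bai et al. Since $\phi=\phi\circ\pi$, the chain rule gives

$$\sigma_-^2\,\Theta^S\preceq\Theta\preceq\sigma_+^2\,\Theta^S .$$

Thus the slice gradient is a preconditioned standard gradient, and $\kappa_S$ is the condition number of the preconditioner.

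### 2.2 Training by Gradient Noise

Let $\mathcal O\subset\mathcal W$ be the set where $Q^TQ=K^TK=I$ in every block. Its uniform probability measure $\mu$ is the law of orthogonal initialization.

A vector $v$ at $w\in\mathcal O$ is *transverse* if $Q^Tv_Q=K^Tv_K=0$ in every block. Transverse vectors form a $D$-dimensional space. They are horizontal and tangent to $\mathcal O$. Each is the standard gradient of a loss linear in the products $QK^T$, with coefficient $v_QK^T+Qv_K^T$ in each block.

A *run* $(w_s)_{s\ge0}$ is the diffusion driven by isotropic transverse gradient noise. Each of its $2H$ matrices independently solves

$$dQ=-Q\,ds+\sqrt{2/m}\,(I-QQ^T)\,dB,\tag{1}$$

where $B$ is an $n\times r$ Brownian motion. The weight decay term keeps $Q$ orthonormal. Unless we say otherwise, $w_0\sim\mu$, and the run is then stationary.

The run is the $\mu$-symmetric diffusion with Dirichlet form

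$$\mathcal E(\psi)=\frac1m\int|\nabla^\perp\psi|^2\,d\mu ,$$

where $\nabla^\perp$ is the transverse part of the gradient. We use one standard fact (Fukushima et al., 2011, §4.4). For open $V\subset\mathcal O$, the process killed on leaving $V$ has the $L^2(V,\mu)$ semigroup associated with the closure of $\mathcal E$ on $C_c^\infty(V)$. Hence, if $\mathcal E(\psi)\ge\lambda\int\psi^2d\mu$ on $C_c^\infty(V)$ and $w_0$ has density $p$, then

$$\mathbb P\big(w_{[0,t]}\subset V\big)\le\|p\|_{L^2(\mu)}\,e^{-\lambda t}.\tag{2}$$

**Definition 2.3.** $N(t,\kappa)$ is the least size of a family of local slices such that, with probability at least $1/2$, some member carries $w_{[0,t]}$.

The member may be chosen after seeing the whole run.

## 3 Slices without a Conditioning Requirement

We first record what topology alone forces. The argument is the fixed-node principle for antisymmetric wave functions (see Ceperley, 1991). Its proof is in Appendix A.

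**Proposition 3.1.** *Every local slice satisfies $\mathbb P(w_{[0,t]}\subset U)\le e^{-Hrt}$. In particular, no slice has domain $\mathcal W$. The rate $Hr$ is attained by the slice that sets the top $r\times r$ submatrix of each $Q$ to $I$.*

This obstruction comes from the reflections in $G$, and its rate does not grow with the width. The obstruction in the next section uses only the identity component of $G$. For fixed $\kappa$, its rate is larger by a factor of order $n$.

## 4 Lower Bounds for Well-Conditioned Slices

Fix a local slice $S$ and $\kappa>1$, and let $V=\{w\in\mathcal O\cap U:\kappa_S(w)<\kappa\}$. This set is open in $\mathcal O$. Define

$$\tau^2=\begin{cases}\kappa-1,& m>Hr^2,\\ \kappa-1/\kappa,&\text{otherwise,}\end{cases}\qquad
\rho=1-\frac{(r-2)\tau^2}{4m},\qquad \lambda=\frac{D\rho^2}{4\tau^2}.\tag{3}$$

We assume $\rho>0$ in this section. Proofs not given here are in Appendix B.

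### 4.1 The Expanding Field of a Slice

In block $j$, write $g_j(w)=P_ju_j^T$, with $P_j$ symmetric positive definite and $u_j$ orthogonal. The skew-symmetric matrix of one-forms $\omega_j=u_j^Tdu_j$ measures how fast the slice rotates that block.

For $R\in O(r)^H$ we have $g(w\cdot R)=R^Tg(w)$, and so $u_j(w\cdot R)=u_j(w)R_j$. Differentiating gives

$$\omega_j(Q_j\Omega,K_j\Omega)=\Omega\qquad\text{for all skew }\Omega.\tag{4}$$

Good conditioning makes $\omega_j$ small in transverse directions.

**Lemma 4.1.** *On $V$, every transverse $v$ satisfies $2\sum_j|\omega_j(v)|^2\le\tau^2|v|^2$. In particular, in any orthonormal basis of $\mathbb R^r$, each entry of $\omega_j(v)$ has absolute value at most $\tau|v|/2$.*

For transverse $v$, let $v_je_ae_b^T$ denote the vector obtained by multiplying both matrices in block $j$ on the right by $e_ae_b^T$ and setting the other blocks to zero. Define a transverse vector field $X$ on $V$ by

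$$\langle X,v\rangle=\sum_j\sum_{a,b}\omega_j(v_je_ae_b^T)_{ba}.\tag{5}$$

**Theorem 4.2 (Expanding Field).** *At every point of $V$,*

$$|X|^2\le H\binom r2\frac{(r-1)\tau^2}{4},\qquad \operatorname{div}_\mu X\ge H\binom r2 m\rho .$$

*Proof.* Both quantities are sums over blocks. We treat one block with the others held fixed, and drop the index $j$.

Regard $Q$ and $K$ as the first $r$ columns of two elements of $O(n)$. For $a\le r<i\le n$, the matrix $e_ie_a^T-e_ae_i^T$ defines a left-invariant field on each copy of $O(n)$. Call these fields $L_{ia}$, where $i$ now ranges over the $2m$ choices of a copy and an index greater than $r$. They preserve Haar measure and project to an orthonormal basis of the transverse space. By (5), $X$ lifts to $\sum X^{ia}L_{ia}$, where

$$X^{ia}=\sum_b\omega(L_{ib})_{ba},\qquad\text{and}\qquad\operatorname{div}_\mu X=\sum_{i,a}L_{ia}X^{ia}.$$

Put $\alpha^c_{ab}=(\omega(L_{ic})_{ab})_i\in\mathbb R^{2m}$. Lemma 4.1 gives

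$$\sum_c|\alpha_{ab}^c|^2\le\tau^2/4\qquad\text{for all }a,b.\tag{6}$$

Since $\alpha^c_{ab}=-\alpha^c_{ba}$, Cauchy–Schwarz yields

$$|X|^2=\sum_a\Big|\sum_{b\ne a}\alpha_{ba}^b\Big|^2\le(r-1)\sum_{a<b}\big(|\alpha^a_{ab}|^2+|\alpha^b_{ab}|^2\big)\le\binom r2\frac{(r-1)\tau^2}4 .$$

For the divergence, let $a\ne b$ and $\Omega=e_be_a^T-e_ae_b^T$. Matrix multiplication shows that $[L_{ia},L_{ib}]$ is the left-invariant field of $\Omega$ on the copy of $O(n)$ to which $i$ belongs. Thus $\sum_i[L_{ia},L_{ib}]$ projects to $m(Q\Omega,K\Omega)$. Differentiating $\omega=u^{-1}du$ and using (4), we obtain

$$\sum_i\big(L_{ia}\,\omega(L_{ib})-L_{ib}\,\omega(L_{ia})\big)=m\Omega-\sum_i[\omega(L_{ia}),\omega(L_{ib})].$$

Take the $(b,a)$ entry and sum over $a<b$. By skew-symmetry the left side becomes $\operatorname{div}_\mu X$, so

$$\operatorname{div}_\mu X=m\binom r2-\sum_{a<b}\ \sum_{c\ne a,b}\Big(\langle\alpha^a_{bc},\alpha^b_{ca}\rangle-\langle\alpha^b_{bc},\alpha^a_{ca}\rangle\Big).$$

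By (6), each term of the double sum has absolute value at most

$$\big(|\alpha^a_{bc}|^2+|\alpha^b_{bc}|^2\big)^{1/2}\big(|\alpha^b_{ca}|^2+|\alpha^a_{ca}|^2\big)^{1/2}\le\tau^2/4 .$$

There are $\binom r2(r-2)$ terms, which proves the claim. ∎

The second derivatives of $g$ cancel in the divergence. This is why no assumption on the curvature or complexity of $S$ is needed.

### 4.2 Consequences for Training

**Corollary 4.3 (Lifetime of a Slice).** *A local slice carries $w_{[0,t]}$ with probability at most $e^{-\lambda t}$. Hence $N(t,\kappa)\ge\frac12e^{\lambda t}$.*

*Proof.* For $\psi\in C_c^\infty(V)$, integration by parts gives

$$H\binom r2m\rho\int\psi^2\,d\mu\le-2\int\psi\,\langle X,\nabla^\perp\psi\rangle\,d\mu\le2\sup|X|\;\|\psi\|_{L^2}\|\nabla^\perp\psi\|_{L^2}.$$

With the bound on $|X|$, this becomes

$$\mathcal E(\psi)\ge\frac{Hrm\rho^2}{2\tau^2}\int\psi^2d\mu=\lambda\int\psi^2d\mu .$$

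Apply (2) with $p=1$, and then a union bound. ∎

**Example 4.4.** Bias-free attention with the dimensions of GPT-2 small has $n=768$, $r=64$ and $H=288$. For $\kappa=2$, equation (3) gives $\lambda>4\times10^6$. By time $10^{-5}$ the weights have moved by about $0.45\%$ of their norm. No slice carries the run that far with probability above $e^{-40}$.

One could instead choose the slice after the initialization, or start at a favorable point of the slice. This only delays the failure.

**Theorem 4.5 (Slices Adapted to the Initialization).** *For every deterministic $w_0\in\mathcal O$ and every local slice $S$,*

$$\mathbb P\big(S\text{ carries }w_{[0,t]}\big)\le e^{-\lambda(t-t_0)},\qquad t_0=\frac12+\frac12\log\Big(1+\frac{2Hnr}{\lambda}\Big).$$

*As $n\to\infty$ with $r,H,\kappa$ fixed, $t_0\to\frac12+\frac12\log(4\kappa-3)<\frac12\log\kappa+1.2$. Conversely, for each $t<\frac12\log\kappa$, a slice depending only on $w_0$ carries $w_{[0,t]}$ with probability tending to one.*

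The field $X$ also gives a bound that does not involve the run. Let $B_\delta(w)$ be the set of points of $\mathcal O$ each of whose $2H$ matrices is within spectral distance $\delta$ of the corresponding matrix of $w$.

**Proposition 4.6.** *For every local slice $S$ and every $\delta>0$,*

$$\mu\{w: S\text{ carries }B_\delta(w)\}\le\exp\Big(-\frac{D\rho\,\delta}{2\tau}\Big).$$

**Remark 4.7.** Corollary 4.3 extends in three ways.

1. *Slowdown only.* With $\tau^2=\kappa-1/\kappa$, it holds if the requirement $\kappa_S<\kappa$ is weakened to $\sigma_+^2<\kappa$. The slice gradient is then only required not to be $\kappa$ times slower than the standard gradient.
2. *Drift.* Add to (1) any adapted transverse drift of norm at most $\nu|w|$, such as a projected loss gradient. If $0<\nu<\rho/\tau$, the probability is at most $\exp(-\frac{Dt}4(\rho/\tau-\nu)^2)$.
3. *Switching.* Suppose a method switches among $N$ fixed slices so that its current slice always carries the current weights. Its expected number of switches by time $t$ is at least $\frac12\lfloor\lambda t/\log(2N)\rfloor$.

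## 5 Slices Attaining the Lower Bound

**Theorem 5.1 (Exact Exponent).** *For fixed $r\ge2$, $H\ge1$, $\kappa>1$ and $t>0$,*

$$\lim_{n\to\infty}\frac{\log N(t,\kappa)}{D}=\frac{t}{4(\kappa-1)}.$$

The lower bound follows from Corollary 4.3, because $\tau^2=\kappa-1$ for large $n$ and $\rho\to1$. For the upper bound we work with one block and take products at the end. Write

$$\theta=\frac1{\sqrt2}\begin{pmatrix}Q\\K\end{pmatrix}\in\mathbb R^{2n\times r},$$

so that $\theta^T\theta=I$ on $\mathcal O$. The construction has three steps, with proofs in Appendix C.

**Step 1.** Turn an equivariant matrix function into a slice.

**Lemma 5.2.** *Let $Y:\mathbb R^{2n\times r}\to\mathbb R^{r\times r}$ be smooth, with $Y(\theta R)=Y(\theta)R$ for all $R\in O(r)$. Then*

$$S_Y=\{w\in\mathcal W:\ Q^TQ=K^TK,\ Y(\theta)\text{ is symmetric positive definite}\}$$

*is a local slice, possibly empty. Its domain contains every $w\in\mathcal O$ with $\det Y\neq0$. At such a point, let $u$ be the orthogonal polar factor of $Y$ and let $\omega=u^Tdu$. Then*

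$$1\le\sigma_-^2\le\sigma_+^2\le1+\max\big\{|\omega(\dot\theta)|^2:\ |\dot\theta|=1,\ \theta^T\dot\theta\text{ symmetric}\big\}.$$

**Step 2.** Describe a typical run.

**Lemma 5.3.** *There is a sequence $\eta_n\to0$ such that, from any starting point and with probability tending to one,*

$$\sup_{s,s'\in[0,t]}\big|\theta_s^T\theta_{s'}-e^{-|s-s'|}I\big|\le\eta_n.\tag{7}$$

**Step 3.** Blend many reference frames.

The choice $Y=E^T\theta$ is Procrustes alignment to a reference matrix $E$. It is well conditioned only while $\theta$ stays correlated with $E$. We use many random references and let the run pass smoothly from one to the next.

Fix $c>(\kappa-1)^{-1/2}$ and $\varepsilon\in(0,c)$. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,c^2]$ and positive elsewhere. Let $\gamma$ be the law of a $2n\times r$ matrix with independent centered Gaussian entries of variance $1/(2n)$. Draw a Poisson point process $\mathcal P$ with intensity $e^{nr(c-\varepsilon)^2}\gamma$, and set

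$$Y(\theta)=\sum_{E\in\mathcal P}\chi\big(|E^T\theta|^2/r\big)\,E^T\theta.\tag{8}$$

The sum is almost surely finite, so Lemma 5.2 applies.

**Proposition 5.4.** *Let $M$ be a positive integer and put $\beta^2=(c+\varepsilon)^2(1+e^{t/M})/2$. Suppose that*

$$(1+\beta^2-c^2)/c^2<\kappa-1.\tag{9}$$

*Then, uniformly over paths satisfying (7), the random slice $S_Y$ carries the path, with $1\le\sigma_-^2\le\sigma_+^2<\kappa$ along it, with probability at least*

$$p_n=\exp\big(-nrM(\beta^2-(c-\varepsilon)^2)-o(n)\big).$$

Independent copies of $S_Y$ give the family required by Theorem 5.1.

## 6 Discussion

For the scalings of a ReLU MLP, one slice fixed in advance has no conditioning cost. For attention under gradient noise, specifying a slice with condition number below $\kappa$ takes $D/(4(\kappa-1))$ nats of information about the run per unit time. A well-conditioned slice method therefore cannot rely on a slice computed from the architecture alone. It can still work by repeatedly recentering its slice at the current weights. At large width, Theorem 4.5 shows that the longest possible interval between recenterings is $\frac12\log\kappa+O(1)$.

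The results have three limitations. First, the run (1) models noise-dominated training on orthonormal weights. Remark 4.7 allows moderate drift, but a strong drift can confine the weights to a small region, where one slice suffices. Second, the matching upper bound holds with $r$ and $H$ fixed, and the slices (8) are too large to use in practice. Third, for $r>2$ the bounds of §4 require $\tau^2<4m/(r-2)$. Beyond that range we have only Proposition 3.1, and the optimal rate is open.

## A Proofs for §3

By Itô's formula, the generator of (1) for one matrix is

$$\mathcal L=\frac1m\sum_{i,k}\big(\delta_{ik}-(QQ^T)_{ik}\big)R_{ik}-\sum_{i,a}Q_{ia}\partial_{ia},\qquad R_{ik}=\sum_a\partial_{ia}\partial_{ka}.\tag{10}$$

*Proof of Proposition 3.1.* The sign of $\prod_j\det g_j$ splits $U\cap\mathcal O$ into two disjoint open sets $U_\pm$. Let $F$ be the isometry of $\mathcal O$ that negates column $a$ of both matrices in block $j$. Since $g(w\cdot R)=R^Tg(w)$, the map $F$ exchanges $U_+$ and $U_-$.

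Given all other columns, the two negated columns are uniform on a product of two $m$-spheres. The tangent directions of these spheres are exactly the transverse directions in those columns.

For $\psi\in C_c^\infty(U_\pm)$, the function $\psi-\psi\circ F$ has mean zero on this product, whose first nonzero Laplace eigenvalue is $m$. The functions $\psi$ and $\psi\circ F$ have disjoint supports. Therefore the part of $\int|\nabla^\perp\psi|^2d\mu$ coming from these two columns is at least $m\int\psi^2d\mu$. Summing over $(j,a)$ gives $\mathcal E(\psi)\ge Hr\int\psi^2d\mu$. This extends additively to $C_c^\infty(U\cap\mathcal O)$, and (2) gives the upper bound.

The stated slice has domain $\{h\ne0\}$, where $h$ is the product of the top $r\times r$ minors of the matrices $Q_j$. Since $h$ is linear in each of $Hr$ columns, (10) shows that $e^{Hrs}h(w_s)$ is a martingale. Multiply it by the sign of $h(w_0)$ and stop it at its first zero. As $|h|\le1$ on $\mathcal O$, we obtain

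$$\mathbb P(w_{[0,t]}\subset U)\ge e^{-Hrt}\int|h|\,d\mu .\qquad∎$$

## B Proofs for §4

*Proof of Lemma 4.1.* In each block, the $Q$-component of $d\pi(v)$ is $v_Qg+Q\,dg(v)$. Its two terms are orthogonal when $v$ is transverse, and the same holds for $K$. Hence $|d\pi(v)|^2=q_0(v)+q_1(v)$, where

$$q_0(v)=\sum_j\big(|v_{Q_j}g_j|^2+|v_{K_j}g_j^{-T}|^2\big),\qquad q_1(v)=\sum_j\big(|dg_j(v)|^2+|d(g_j^{-T})(v)|^2\big).$$

We first bound $q_1$ from below. In one block, $g=Pu^T$ gives $(dg)u=dP-P\omega$. Work in an eigenbasis of $P$, with eigenvalues $p_a$. The skew part of $dP-P\omega$ has entries $-(p_a+p_b)\omega_{ab}/2$, so

$$|dg|^2\ge\sum_{a,b}p_ap_b\,\omega_{ab}^2.$$

Since $g^{-T}=P^{-1}u^T$, likewise $|d(g^{-T})|^2\ge\sum_{a,b}(p_ap_b)^{-1}\omega_{ab}^2$. Adding gives $q_1\ge2\sum_j|\omega_j|^2$.

It remains to show that $q_1(v)\le\tau^2|v|^2$. The eigenvalues of $q_0$ are the numbers $p_a^{2}$ and $p_a^{-2}$ from all blocks, each repeated $m$ times. Let $\ell\le1$ be the smallest, so that $1/\ell$ is the largest. Then

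$$q_1(v)\le(\sigma_+^2-\ell)|v|^2 .$$

The form $q_1$ vanishes on $\ker dg$, which has codimension at most $Hr^2$ in the transverse space.

If $m>Hr^2$, this kernel meets the $\ell$-eigenspace of $q_0$ nontrivially. Thus $\sigma_-^2\le\ell$, and $\sigma_+^2-\ell\le(\kappa-1)\ell\le\kappa-1$.

In general, $q_0(v)\le|v|^2$ on a subspace of dimension at least $Hrm>Hr^2$. This subspace meets $\ker dg$ nontrivially, so $\sigma_-\le1$ and $\sigma_+^2<\kappa$. Since $1/\ell\le\sigma_+^2$, we get $\sigma_+^2-\ell\le\kappa-1/\kappa$. ∎

*Proof of Theorem 4.5.* We bound the density of $w_s$, beginning with one matrix.

The operator (10) does not raise the degree of a polynomial in the $nr$ entries of $Q$. On homogeneous polynomials of degree $d$, the degree-preserving part of $-\mathcal L$ is

$$d+\frac1m\sum_{i,k}(QQ^T)_{ik}R_{ik}.$$

In the Fischer inner product $\langle f,h\rangle=(f(\partial)h)(0)$, multiplication by $(QQ^T)_{ik}$ is the adjoint of $R_{ik}$. All eigenvalues of this part are therefore at least $d$.

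Restricting polynomials to $\{Q^TQ=I\}$ passes to a quotient, which can only remove eigenvalues. The restricted polynomials are dense, and $\mathcal L$ is symmetric on them. So $-\mathcal L$ has an orthonormal basis of polynomial eigenfunctions $f_k$, with eigenvalues $\lambda_k$ satisfying

$$\sum_ke^{-2s\lambda_k}\le\sum_{d\ge0}\binom{nr+d-1}{d}e^{-2sd}=(1-e^{-2s})^{-nr}.$$

Each eigenspace is invariant under the transitive left action of $O(n)$. The sum of $f_k^2$ over an eigenspace is thus constant and equal to its dimension. The law of $Q_s$ has coefficients $e^{-s\lambda_k}f_k(Q_0)$, so it has a density whose squared $L^2$ norm is $\sum_ke^{-2s\lambda_k}$.

For all $2H$ matrices together, the density $p_s$ of $w_s$ satisfies

$$\|p_s\|_{L^2}\le(1-e^{-2s})^{-Hnr}.$$

At $s=t_0-\frac12$, the right side is $(1+\lambda/(2Hnr))^{Hnr}\le e^{\lambda/2}$. For $t\ge t_0$, apply (2) on $[s,t]$ with the inequality from the proof of Corollary 4.3. This gives the bound $e^{\lambda/2}e^{-\lambda(t-s)}=e^{-\lambda(t-t_0)}$. For $t<t_0$ the bound is trivial. The limit of $t_0$ follows from $2Hnr/\lambda\to4(\kappa-1)$.

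The converse is proved at the end of Appendix C. ∎

*Proof of Proposition 4.6.* Let $X_Q$ be the component of $X$ in one matrix $Q$. For unit vectors $x\in\mathbb R^n$ and $y\in\mathbb R^r$ with $Q^Tx=0$, equation (5) gives

$$x^TX_Qy=\sum_be_b^T\,\omega(xe_b^T)\,y .$$

The sum does not depend on the orthonormal basis $(e_b)$, so take $e_1=y$. The first term vanishes, and Lemma 4.1 bounds each other term by $\tau/2$. Hence $\|X_Q\|\le(r-1)\tau/2$, and the same holds for each $K$.

Suppose $S$ carries the compact set $B_\delta(w)$. The flow of $X$ from $w$ then exists and stays in $B_\delta(w)$ up to time $T=2\delta/((r-1)\tau)$. The time-$T$ flow is injective on the open set of all such $w$. By Theorem 4.2, its Jacobian with respect to $\mu$ is at least

$$\exp\Big(TH\binom r2m\rho\Big)=\exp\Big(\frac{D\rho\delta}{2\tau}\Big).$$

The image has measure at most one, which proves the bound. ∎

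*Proof of Remark 4.7.* (1) The bound $\sigma_+^2-\ell\le\kappa-1/\kappa$ in the proof of Lemma 4.1 uses only $\sigma_+^2<\kappa$.

(2) The Girsanov density $Z$ of the drifted run satisfies $\mathbb EZ^q\le\exp(q(q-1)D\nu^2t/4)$ for $q>1$, because $|w|^2=2Hr$. Hölder's inequality bounds the probability by

$$\exp\big((q-1)D\nu^2t/4-(1-1/q)\lambda t\big).$$

Take $q=\rho/(\tau\nu)$.

(3) Divide time into intervals of length $\log(2N)/\lambda$. By stationarity and Corollary 4.3, each interval forces a switch with probability at least $1/2$. ∎

## C Proofs for §5

Write $\operatorname{skew}A=(A-A^T)/2$. The orthogonal polar factor is smooth on invertible matrices, and at $Y=yI$ with $y>0$ its derivative gives

$$\omega=\operatorname{skew}(dY)/y.\tag{11}$$

So (11) holds up to $o(1)$ whenever $Y=yI+o(1)$, $dY$ is bounded, and $y$ lies in a compact subset of $(0,\infty)$.

*Proof of Lemma 5.2.* Let $\mathcal B=\{Q^TQ=K^TK\}\subset\mathcal W$. It is a regular level set, because $Q$ has full rank. For symmetric positive definite $P$, the condition $w\cdot P\in\mathcal B$ reads

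$$P^2(Q^TQ)P^2=K^TK .$$

This has a unique positive definite solution, which is smooth in $w$. Hence the action identifies $\mathcal W$ with the product of $\mathcal B$ and the positive definite matrices.

On the open set $\mathcal B'=\mathcal B\cap\{\det Y\ne0\}$, the map $u$ is smooth and satisfies $u(\theta R)=u(\theta)R$. Thus the action identifies $\mathcal B'$ with $S_Y\times O(r)$. By polar decomposition in $G$, the set $S_Y$ is a local slice, and $\pi(\theta)=\theta u^T$ on $\mathcal B'$.

A horizontal vector at $w\in\mathcal O$ is orthogonal to $(QA,-KA^T)$ for all $A$, so $Q^Tv_Q=v_K^TK$. It is therefore tangent to $\mathcal B$, and $\theta^T\dot\theta$ is symmetric. We have $d\pi(\dot\theta)=(\dot\theta-\theta\omega)u^T$ and $\langle\dot\theta,\theta\omega\rangle=0$. Hence

$$|d\pi(\dot\theta)|^2=|\dot\theta|^2+|\omega(\dot\theta)|^2.\qquad∎$$

*Proof of Lemma 5.3.* Fix $s$. By (1), the process $e^{s'-s}Q_s^TQ_{s'}-I$ for $s'\in[s,t]$ is a martingale with mean square at most $2r^2te^{2t}/m$. The same holds for $K$. By Doob's inequality,

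$$\sup_{s'\in[s,t]}\big|\theta_s^T\theta_{s'}-e^{-(s'-s)}I\big|\to0$$

in probability, simultaneously for all $s$ in any fixed finite grid. The identity $|\theta_s-\theta_{s'}|^2=2r-2\operatorname{tr}\theta_s^T\theta_{s'}$ then bounds the distance from any point of the path to the preceding grid point by $\sqrt{2rh}+o(1)$, where $h$ is the mesh. Letting $h\to0$ shows that the supremum in (7) tends to zero in probability. ∎

*Proof of Proposition 5.4.* Fix a path satisfying (7). All error terms below are uniform over such paths and over $s\in[0,t]$. For each $\alpha>0$ and all large $n$, condition (7) gives an $\alpha$-net of the path whose size does not depend on $n$.

**Few references affect the path.** Let

$$\mathcal R=\{E:\ \sup_s|E^T\theta_s|^2>rc^2\}.$$

References outside $\mathcal R$ contribute to neither $Y$ nor $dY$ along the path, since $\chi$ and $\chi'$ vanish on $(-\infty,c^2]$.

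Put $L=2+c\sqrt r$. Since $\mathbb E\|E\|\le2$, Gaussian concentration gives $\gamma(\|E\|>L)\le e^{-nrc^2}$. Take a net with $\alpha=\varepsilon\sqrt r/(2L)$. If $E\in\mathcal R$ and $\|E\|\le L$, then $|E^T\theta|>\sqrt r(c-\varepsilon/2)$ at some net point $\theta$.

The $r^2$ entries of $E^T\theta$ are independent Gaussians of variance $1/(2n)$. Each net point therefore contributes probability at most $\exp(-nr(c-\varepsilon/2)^2+o(n))$. For large $n$ it follows that

$$e^{nr(c-\varepsilon)^2}\gamma(\mathcal R)\le1.\tag{12}$$

**One reference for each time interval.** Put $t_l=lt/M$ and $b=(c+\varepsilon)e^{t/(2M)}$. For $l=1,\dots,M$, define

$$Z_l=\tfrac b2(\theta_{t_{l-1}}+\theta_{t_l}),\qquad f_l(s)=\tfrac b2\big(e^{-|s-t_{l-1}|}+e^{-|s-t_l|}\big).$$

By (7),

$$Z_l^T\theta_s=f_l(s)I+o(1),\qquad Z_l^TZ_l=\beta^2I+o(1).$$

The arithmetic–geometric mean inequality gives $f_l\ge c+\varepsilon$ on $[t_{l-1},t_l]$.

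For $\Xi\sim\gamma$, we have $\|\Xi\|\to1$ in probability. Using the nets, we also have $\sup_s|\Xi^T\theta_s|\to0$ in probability. So for some $\eta'_n\to0$, the set

$$\mathcal N=\{\Xi:\ \|\Xi\|\le1+\eta'_n,\ \sup_s|\Xi^T\theta_s|\le\eta_n'\}$$

has $\gamma(\mathcal N)\ge1/2$. Let $\mathcal A_l=Z_l+\mathcal N$, which is contained in $\mathcal R$ for large $n$. Since $\mathcal N=-\mathcal N$,

$$\gamma(\mathcal A_l)=e^{-n|Z_l|^2}\int_{\mathcal N}\cosh\big(2n\langle Z_l,\Xi\rangle\big)\,d\gamma\ge e^{-nr\beta^2-o(n)}.$$

Consider the event that $\mathcal P\cap\mathcal R$ consists of exactly $M$ points, which can be labeled so that $E_l\in\mathcal A_l$ for every $l$. Given their number, the points in $\mathcal R$ are independent with law $\gamma(\cdot\mid\mathcal R)$. By (12), the event has probability at least

$$\frac{e^{-1}}{M!}\prod_{l=1}^Me^{nr(c-\varepsilon)^2}\gamma(\mathcal A_l)\ge\exp\big(-nrM(\beta^2-(c-\varepsilon)^2)-o(n)\big).$$

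**On this event the slice carries the path.** Fix $s$, and write $\theta=\theta_s$, $f_l=f_l(s)$ and $\chi_l=\chi(f_l^2)$. Since $E_l^T\theta=f_lI+o(1)$,

$$Y(\theta)=yI+o(1),\qquad y=\sum_l\chi_lf_l\ge(c+\varepsilon)\,\chi\big((c+\varepsilon)^2\big)>0 .$$

So $\theta$ lies in the domain of $S_Y$.

Let $|\dot\theta|=1$ with $\theta^T\dot\theta$ symmetric. Differentiating a cutoff in (8) produces a bounded scalar multiple of $E_l^T\theta$, whose skew part is $o(1)$. Thus passing between references costs nothing to leading order, and

$$\operatorname{skew}dY(\dot\theta)=\sum_l\chi_l\operatorname{skew}\big((E_l-f_l\theta)^T\dot\theta\big)+o(1).$$

The definition of $\mathcal A_l$ gives $E_l^TE_l\preceq(1+\beta^2+o(1))I$, and hence

$$\|E_l-f_l\theta\|^2\le1+\beta^2-f_l^2+o(1).$$

Whenever $\chi_l\neq0$ we have $f_l>c$. In particular, $y\ge c\sum_l\chi_l$. By (11),

$$|\omega(\dot\theta)|\le\frac{\sqrt{1+\beta^2-c^2}}{c}+o(1).$$

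Lemma 5.2 and (9) now give $1\le\sigma_-^2\le\sigma_+^2<\kappa$ for large $n$. ∎

*Proof of Theorem 5.1.* Only the upper bound remains. For fixed $c>(\kappa-1)^{-1/2}$, condition (9) holds when $M$ is large and $\varepsilon$ is small.

Draw $J=\lceil n/p_n\rceil$ independent copies of $S_Y$. For a path satisfying (7), the conclusion of Proposition 5.4 fails for all of them with probability at most $e^{-n}$. By Fubini's theorem and Lemma 5.3, some fixed family of $J$ slices succeeds for one block with probability $1-o(1)$.

For $H$ blocks, take all $J^H$ products of these slices. The bounds $1\le\sigma_-^2\le\sigma_+^2<\kappa$ pass to products, so one of them carries the run with probability $1-o(1)$. Since $D=2Hr(n-r)$,

$$\limsup_{n\to\infty}\frac{\log N(t,\kappa)}D\le\frac M2\big(\beta^2-(c-\varepsilon)^2\big).$$

As $\varepsilon\to0$, the right side tends to $c^2M(e^{t/M}-1)/4$. Letting $M\to\infty$ and then $c^2\downarrow1/(\kappa-1)$ gives $t/(4(\kappa-1))$. ∎

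*Proof of the converse in Theorem 4.5.* In each block take $Y(\theta)=\theta_0^T\theta$. On the event (7),

$$Y(\theta_s)=e^{-s}I+o(1),\qquad\|\theta_0-e^{-s}\theta_s\|^2=1-e^{-2s}+o(1).$$

If $\theta_s^T\dot\theta$ is symmetric, then $\operatorname{skew}dY(\dot\theta)=\operatorname{skew}((\theta_0-e^{-s}\theta_s)^T\dot\theta)$. By (11) and Lemma 5.2,

$$1\le\sigma_-^2\le\sigma_+^2\le e^{2s}+o(1).$$

For large $n$ this is less than $\kappa$ for all $s\le t<\frac12\log\kappa$. The product of these slices over the blocks carries the run. ∎
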